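# A golden ratio threshold for estimating the squared norm of a regression function with α-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $Q=\int m^2$ for an $r$-Hölder regression function $m$ on $[0,1]^d$. The data are strictly stationary, with $\alpha(k)\le Ak^{-\beta}$ for some $\beta>1$. The responses and the pairwise design densities are bounded, and the design density is known and bounded away from zero and infinity. We prove that the minimax rate is $n^{-\tau}$, where

$$\tau=\min\Big\{\frac12,\ \frac{4r}{4r+d},\ \frac{2r(1+\gamma)}{2r+d}\Big\},\qquad \gamma=\frac{\beta(1+\beta)}{1+2\beta}.$$

The bounds match up to logarithmic factors when the third term attains the minimum, and up to constants otherwise. The upper bound is reached by the inner product of two internal estimators. Hence the rate for independent data holds for every $r>0$ if and only if $\beta\ge(1+\sqrt5)/2$. The third term disappears if the data are also absolutely regular at any prescribed rate. For $r\le d/4$ we obtain the corresponding rates for testing $m=0$.

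**MSC:** 62G08; 62G10; 62G20

**Keywords:** nonparametric regression; internal estimator; arithmetically α-mixing; quadratic functional; minimax rate

## 1 Introduction

Much of the theory of kernel regression for time series consists in showing that weak dependence leaves the rates for independent data unchanged. Consider the model

$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,\qquad 1\le i\le n, \tag{1.1}$$

where $X_i\in[0,1]^d$ has a known density $f$. For a kernel $K_h$ with bandwidth $h$, the internal estimator based on the observations with indices in $I$ is

$$\widehat m_I(x)=\frac1{|I|}\sum_{i\in I}\frac{Y_iK_h(x,X_i)}{f(X_i)}. \tag{1.2}$$

It goes back to Mack and Müller [3]; see also Jones *et al.* [4]. Its mean is a smoothed version of $m$, whatever the dependence and however rough $f$ is. This makes it a natural tool for estimating

$$Q=\int_{[0,1]^d}m^2(x)\,dx, \tag{1.3}$$

the quantity on which $L^2$ tests of the hypothesis $m=0$ are based.

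For independent data and smoothness $r$, quadratic functionals have the minimax rate $n^{-\min\{1/2,\,4r/(4r+d)\}}$. We refer to Bickel and Ritov [6], Birgé and Massart [7] and Laurent [8] for densities, to Huang and Fan [9] for regression, and to Ingster and Suslina [10] for testing. Källberg *et al.* [11] treated a quadratic density functional under finite-range dependence. Kernel tests for time series, such as those of Fan and Li [13], rely on the decoupling inequality of Yoshihara [12], which requires absolute regularity.

Let $\mathcal F_a^b=\sigma((X_i,Y_i),a\le i\le b)$. For a strictly stationary sequence, put

$$\alpha(k)=\sup\big\{|P(E_1\cap E_2)-P(E_1)P(E_2)|:\ E_1\in\mathcal F_{-\infty}^0,\ E_2\in\mathcal F_k^\infty\big\}.$$

Let $b(k)$ be the total variation distance between the joint law of the observations with $i\le0$ and $i\ge k$ and the product of the two marginal laws. Then $\alpha(k)\le b(k)$.

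**Definition 1.1** The sequence is α-mixing if $\alpha(k)\to0$, and absolutely regular if $b(k)\to0$.

Under α-mixing there is no dimension-free coupling with independent variables (Dehling [14]), and results for U-statistics such as those of Dehling and Wendler [15] concern a fixed kernel. More is known about estimating $m$ itself. Shen and Xie [2] proved strong consistency of (1.2) under geometric α-mixing. Li, Yang and Hu [1], following Hansen [5], obtained convergence rates when $\alpha(k)\le Ak^{-\beta}$ and $\beta$ is large enough for the bandwidth. Lovas and Tukora [17] recently studied median-of-means estimators.

The work [1] leads us to two questions about model (1.1). Can the mixing exponent be an obstacle for every estimator, even when the coefficients are summable? Is α-mixing statistically harder than absolute regularity at the same rate?

For the functional (1.3), both answers are yes. Assuming bounded responses, bounded pairwise densities and $\beta>1$, we determine the minimax exponent for all $r$ and $d$. When $\beta<(1+\sqrt5)/2$ and $r/d$ is small, it is strictly smaller than under independence or absolute regularity. We know of no earlier minimax result for $Q$ under arithmetic α-mixing. The results are stated in Section 2 and compared with earlier work in Section 3. Section 4 contains the lemmas and proofs.

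Regarding notation, $C$ denotes a positive constant that may change from line to line. It does not depend on $n$, on $h$ or on the law within the class considered. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Throughout, $n$ is sufficiently large.

## 2 Results and discussion

### 2.1 Some assumptions

**Assumption 2.1** The sequence $\{(X_i,Y_i),i\in\mathbb Z\}$ is strictly stationary, $|Y_i|\le1$, and

$$\alpha(k)\le Ak^{-\beta},\quad k\ge1,\qquad\text{where } A>0,\ \beta>1. \tag{2.1}$$

**Assumption 2.2** The known density $f$ of $X_1$ is supported on $[0,1]^d$, where $0<\underline f\le f\le\bar f<\infty$. For all $j\ge j^*$, the pair $(X_1,X_{j+1})$ has a density bounded by $B_1$. Here $j^*\ge1$ and $B_1>\bar f^{\,2}$.

**Assumption 2.3** Let $r,L>0$ and $r_0=\lceil r\rceil-1$. The partial derivatives of $m$ of orders $0,\dots,r_0$ are bounded by $L$. Those of order $r_0$ are Hölder continuous with exponent $r-r_0$ and constant $L$.

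We fix $f$ and all these constants, and denote by $\mathcal P$ the class of laws satisfying Assumptions 2.1-2.3.

**Remark 2.1** For responses $\pm1$, the bound on the joint densities is condition (2.5) of [1]. Nothing is assumed about the densities of three or more design points, and $f$ need not be smooth.

### 2.2 Main results

Let $1/h$ be an integer, and divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$, called cells. Let $K_h$ be the kernel of the orthogonal projection of $L^2[0,1]^d$ onto the functions that are polynomials of degree at most $r_0$ on each cell. Let $n_0$ be the largest power of two with $3n_0j^*\le n$. Put

$$I=\{ij^*:1\le i\le n_0\},\qquad J=\{ij^*:2n_0<i\le3n_0\},\qquad \widehat Q_n=\int\widehat m_I(x)\widehat m_J(x)\,dx.$$

Define

$$\gamma=\frac{\beta(1+\beta)}{1+2\beta},\qquad r_*=\frac{d(1-\gamma)}{4\gamma}=\frac{d(1+\beta-\beta^2)}{4\beta(1+\beta)}. \tag{2.2}$$

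Note that $\gamma>2/3$, and that $r\le r_*$ is equivalent to $\gamma\le d/(4r+d)$.

First, we bound the error of $\widehat Q_n$.

**Theorem 2.1** *Let $h^{-d}\ge n$. For every $\varepsilon>0$, uniformly over $\mathcal P$,*

$$\widehat Q_n-Q=O_P\Big(n^{-1/2}+h^{2r}+\frac1{nh^{d/2}}+\frac{n^\varepsilon}{n^{1+\gamma}h^d}\Big). \tag{2.3}$$

*One may take $\varepsilon=0$ if the last two terms are multiplied by $(\ln n)^C$.*

Next, we show that no estimator can avoid the last term. Call a rate $\epsilon_n$ *attainable* if some estimator has error $O_P(\epsilon_n)$ uniformly over the class. Call it a *lower bound* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widetilde Q_n}\ \sup_P\ P\big(|\widetilde Q_n-Q|\ge c\epsilon_n\big)>0,$$

where the infimum is over all estimators based on $n$ consecutive observations.

**Theorem 2.2** *The following hold over $\mathcal P$.*

(i) *If $r>r_*$, then $n^{-\min\{1/2,\,4r/(4r+d)\}}$ is attainable and is a lower bound.*

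(ii) *If $r\le r_*$, put $\tau=2r(1+\gamma)/(2r+d)$. Then, for some $C$, the rate $n^{-\tau}(\ln n)^C$ is attainable and $n^{-\tau}(\ln n)^{-C}$ is a lower bound.*

*In both cases the attainable rate is reached by $\widehat Q_n$ with $1/h=\lceil n^{\theta/d}\rceil$, where*

$$\theta=\max\Big\{1,\ \min\Big\{\frac{2d}{4r+d},\ \frac{(1+\gamma)d}{2r+d}\Big\}\Big\}. \tag{2.4}$$

**Corollary 2.1** *Let $\beta>1$. The rate for independent data is attainable over $\mathcal P$ for every $r>0$ if and only if $\beta\ge(1+\sqrt5)/2$.*

**Corollary 2.2** *Let $r\le d/4$, and let $\bar\epsilon_n$ and $\underline\epsilon_n$ be the attainable rate and the lower bound in Theorem 2.2. Within $\mathcal P$, consider testing $m=0$ against $\int m^2\ge t_n$. If $t_n/\bar\epsilon_n\to\infty$, there is a test whose two error probabilities tend to zero uniformly. If $t_n/\underline\epsilon_n\to0$, there is none.*

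Third, we show that the loss does not occur under absolute regularity.

**Theorem 2.3** *Let $b_k\ge0$ be any sequence tending to zero, and restrict $\mathcal P$ to the laws with $b(k)\le b_k$ for all $k$. Over this class, $n^{-\min\{1/2,\,4r/(4r+d)\}}$ is attainable and is a lower bound, for every $r>0$ and $\beta>1$.*

### 2.3 Discussion

As in [1], the parameter $\theta$ in $h\asymp n^{-\theta/d}$ connects the bandwidth with the mixing exponent. By Theorem 2.1, the stochastic error obeys the bound for independent data whenever $1\le\theta<2\gamma$. For $r\le d/4$, independent data call for $\theta=2d/(4r+d)$, which approaches 2 as $r\to0$. The golden ratio is the solution of $2\gamma=2$. For example, $r_*=d/60$ when $\beta=3/2$, and $r_*\to d/8$ as $\beta\downarrow1$.

No such loss occurs in the integrated risk for $m$. Lemma 4.1 gives $E\int(\widehat m_I-m)^2\le C(h^{2r}+1/(nh^d))$ for all $\beta>1$, as in Rio's bound for projection density estimators [16, Chapter 1].

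The value of $\gamma$ has the following informal explanation. When $N\gg n$, information about $Q$ comes from pairs of observations in the same cell. A process with $m=0$ can make the responses in such pairs positively correlated in almost every sample, provided that rare negative correlations restore the mean.

These rare correlations can be placed between two distant time blocks of length $T$, so that neither block reveals them alone. Suppose they imitate a correlation $\varrho$ between two halves of the sample. They then contribute about $\varrho$ to $\alpha(k)$ for $k\le T$, and about $\varrho^2n/T$ for $k\le n$. The equations $\varrho=T^{-\beta}$ and $\varrho^2n/T=n^{-\beta}$ give $\varrho=n^{-\gamma}$.

## 3 Conclusion

The papers [1, 2, 5] give sufficient conditions for the convergence of particular kernel estimators under α-mixing. For $Q$, Theorem 2.2 gives the best exponent over all estimators, and Corollary 2.1 gives a necessary and sufficient condition on $\beta$. Condition (2.3) of [1] forces $\beta>2$, which lies above this threshold.

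Theorems 2.2 and 2.3 together show that, for $r<r_*$, the conditions $\alpha(k)\le Ak^{-\beta}$ and $b(k)\le Ak^{-\beta}$ lead to minimax rates that differ by a power of $n$. Thus the use of absolute regularity in the theory of quadratic statistics [12, 13] is more than a technical convenience.

Unlike [1], we assume bounded responses, a bounded design density and strict stationarity. We do not treat $\beta\le1$ or the testing rate for $r>d/4$, and a logarithmic gap remains for $r\le r_*$. As usual in minimax theory, the least favourable laws depend on $n$.

## 4 Some lemmas and the proofs of the main results

**Lemma 4.1** (Dehling and Philipp [18]) *Let $\xi$ and $\eta$ take values in a separable Hilbert space and be measurable for two σ-fields with strong mixing coefficient at most $\alpha$. If $\|\xi\|\le a$ and $\|\eta\|\le a'$, then*

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10aa'\alpha.$$

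Suppose only that $\|\eta\|\le a'+W$ with $W\ge0$. Projecting $\eta$ onto the ball of radius $a'+t$ changes the left side by at most $2aEW^2/t$. With $t=(EW^2/\alpha)^{1/2}$, we get

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le12a\big(a'\alpha+\sqrt{\alpha EW^2}\big). \tag{4.1}$$

The next lemma is the regret bound for online gradient ascent. Its use in place of a martingale inequality follows Rakhlin and Sridharan [19].

**Lemma 4.2** *For vectors $z_1,\dots,z_k$ in a Euclidean space, there are vectors $w_j=w_j(z_1,\dots,z_{j-1})$ with $\|w_j\|\le1$ such that*

$$\Big\|\sum_jz_j\Big\|\le3\Big(\sum_j\|z_j\|^2\Big)^{1/2}+\sum_j\langle w_j,z_j\rangle.$$

*Proof* Put $s_j^2=\sum_{i\le j}\|z_i\|^2$ and $w_1=0$. Let $w_{j+1}$ be the projection of $w_j+z_j/s_j$ onto the unit ball, with $0/0=0$. For a unit vector $u$,

$$\langle u-w_j,z_j\rangle\le\frac{s_j}2\big(\|w_j-u\|^2-\|w_{j+1}-u\|^2\big)+\frac{\|z_j\|^2}{2s_j}.$$

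The first terms sum to at most $2s_k$, by summation by parts. The second terms sum to at most $s_k$. □

For the next two lemmas, let $N\ge n$, $\sigma=n/\sqrt N$ and $\alpha_k=Ak^{-\beta}$. We relabel the observation at time $ij^*$ by $i$. Then $I=\{1,\dots,n_0\}$, $J=\{2n_0+1,\dots,3n_0\}$, and all pairwise densities are bounded by $B_1$.

Choose an orthonormal basis of the range of $K_h$ by rescaling a fixed orthonormal polynomial basis to each cell. Write the vector of basis functions as $\sqrt N\Psi(x)$, and put

$$V_i=\frac{Y_i\Psi(X_i)}{f(X_i)},\qquad v=EV_i,\qquad S_B=\sum_{i\in B}(V_i-v).$$

Then $\|V_i\|\le C$ and $N\|v\|^2\le Q\le1$. Only the boundedly many coordinates of $V_i$ that belong to the cell of $X_i$ can be nonzero.

Let $\nu_B$ be the number of ordered pairs $i\ne j$ in $B$ with $X_i$ and $X_j$ in the same cell. For $|B|\le n$ and real $t_i$,

$$E\nu_B\le\frac{C|B|^2}N,\qquad \Big\|\sum_{i\in B}t_i(V_i-v)\Big\|^2\le C\Big(\sum_it_i^2+\nu_B\max_it_i^2\Big). \tag{4.2}$$

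Indeed, the second bound holds for $\sum t_iV_i$ by expanding the square, and $\|v\|^2(\sum t_i)^2\le\sum t_i^2$.

**Lemma 4.3** *If $B$ is an interval whose length is a power of two not exceeding $n$, then $\|ES_BS_B^\top\|_F\le C|B|/\sqrt N$.*

*Proof* The terms with $i=j$ contribute at most $C|B|/\sqrt N$, since $EV_iV_i^\top$ has at most $CN$ nonzero entries, each bounded by $C/N$.

For $j\ge i+2$, take the largest $R$ for which the dyadic subintervals of $B$ of length $R$ containing $i$ and $j$ are neither equal nor adjacent. Treat the pairs $(i,i+1)$ as squares of side 1. This partitions $\{i<j\}$ into squares $B'\times B''$. There are at most $C|B|/R$ squares of side $R$, and in each of them $j-i\ge R$.

Fix such a square, and put $W'=\sum_{B'}V_i$ and $W''=\sum_{B''}V_i$. We have $\|W'\|\le CR$ and $E\|W'\|^2\le CR$. Split according to the events $\{\|W'\|\le1\}$ and $\{2^{t-1}<\|W'\|\le2^t\}$, $t\ge1$, and likewise for $W''$. The cross-covariance matrix of $W'$ and $W''$ becomes a sum of at most $C\ln^2(2R)$ matrices

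$$\Gamma=\operatorname{Cov}(W'1_{E'},W''1_{E''}).$$

Let $p',p''$ be the probabilities of $E',E''$, and let $a',a''$ be the upper bounds for the norms on these events. Then $a'a''\sqrt{p'p''}\le CR$.

Apply Lemma 4.1 to $W'1_{E'}$ and $\Theta W''1_{E''}$, for a fixed matrix $\Theta$ with $\|\Theta\|_F\le1$. Taking the supremum over $\Theta$ gives

$$\|\Gamma\|_F\le Ca'a''\alpha_R.$$

By Assumption 2.2, each entry of $\Gamma$ is at most $CR^2/N^2$ in absolute value. The absolute values of the entries sum to at most $CR^2(P(E'\cap E'')+p'p'')$. Hence also

$$\|\Gamma\|_F\le CR^2N^{-1}(p'p''+\alpha_R)^{1/2}.$$

If $p'p''\le\alpha_R$, use the second bound and $R\le N$. Otherwise multiply the two bounds. In both cases $\|\Gamma\|_F^2\le C\alpha_RR^3/N$. All the squares together therefore contribute at most

$$\frac{C|B|}{\sqrt N}\sum_{R=1,2,4,\dots}\ln^2(2R)\sqrt{R\alpha_R},$$

and the series converges because $\beta>1$. □

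**Lemma 4.4** *Let $\beta_0=\min(1,\beta-1)$, $2\le\Lambda\le n^{\beta_0/2}$, $M\ge1$ and $\Omega_M=\{\min(\nu_I,\nu_J)\le Mn\}$. Then*

$$E\big[|\langle S_I,S_J\rangle|1_{\Omega_M}\big]\le C_M\Big(\frac{\ln n}{\ln\Lambda}\Big)^{C}\big(\sigma+\sqrt\Lambda\,n^{1-\gamma}\big),$$

*where the exponent $C$ depends only on $\beta$.*

*Proof* For a power of two $R\le n_0$, cut $I$ into consecutive blocks of length $R$. Let $\mathbf U_R$ be the matrix whose columns are the sums $S_B$ over these blocks. Define $\mathbf U_R'$ from $J$ in the same way, and put

$$Z(R,R')=\|\mathbf U_R^\top\mathbf U'_{R'}\|_F,\qquad \Phi(R,R')=E[Z(R,R')1_{\Omega_M}].$$

We must bound $\Phi(n_0,n_0)$. By (4.2),

$$\|\mathbf U_R\|_{op}^2\le C(R+\nu_I),\qquad\|\mathbf U_R\|_F^2\le C(n+\nu_I), \tag{4.3}$$

and similarly for $J$. Let $T$ be the largest power of two not exceeding $\min\{n_0,\max(\sigma^2,n^{\gamma/\beta})\}$. Since $\sigma^2\le n$ and $1/2<\gamma/\beta<1$, we have $T\asymp\max(\sigma^2,n^{\gamma/\beta})$.

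*Step 1: a second moment bound.* The variable $Z(R,R')^2$ is the Frobenius inner product of $\mathbf U_R\mathbf U_R^\top$ and $\mathbf U'_{R'}\mathbf U_{R'}'^\top$. These matrices are positive semidefinite. Multiplying them by indicators can therefore only decrease the inner product of their means, which is at most $C\sigma^2$ by Lemma 4.3. For $t\ge R$ and $t'\ge R'$, Lemma 4.1 and (4.3) give

$$E[Z(R,R')^21\{\nu_I\le t,\nu_J\le t'\}]\le C\sigma^2+Cn^{-\beta}\sqrt{t(n+t)t'(n+t')}. \tag{4.4}$$

*Step 2: truncation.* We claim that, for $\max(R,R',T)\le\lambda\le n_0$,

$$\Phi(R,R')\le E[Z(R,R')1\{\nu_I\le\lambda,\nu_J\le\lambda\}]+C_M\sigma. \tag{4.5}$$

For $t=2\lambda,4\lambda,\dots$, consider the part of $\Omega_M$ on which $t/2<\max(\nu_I,\nu_J)\le t$. Its probability is at most $C\sigma^2/t$. On it, one of $\nu_I,\nu_J$ is at most $t'=\min(t,Mn)$, and

$$\sqrt{t(n+t)t'(n+t')}\le t(n+t')\le2Mnt.$$

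By (4.4) and the Cauchy-Schwarz inequality, this part contributes at most $C\sigma(\sigma/\sqrt t+\sqrt{Mn^{1-\beta}})$ to $\Phi(R,R')$. Only $O(\ln n)$ values of $t$ occur, since $\nu_I,\nu_J\le n^2$. Summing proves (4.5).

Since $1-\beta+\gamma/\beta=2-2\gamma$, the bounds (4.4) and (4.5) yield

$$\Phi(T,T)\le C_M\sigma+C\sqrt{n^{1-\beta}T}\le C_M(\sigma+n^{1-\gamma}). \tag{4.6}$$

*Step 3: merging blocks.* Let $T\le R<\bar R\le n_0$ be powers of two. Write $\mathbf U_{\bar R}^\top\mathbf U'_{\bar R}=\sum_Bz_B$, where $B$ runs over the blocks of length $R$ in $J$. The matrix $z_B$ has one nonzero column, equal to $\mathbf U_{\bar R}^\top S_B$, in the position of the longer block containing $B$. Thus $\sum_B\|z_B\|_F^2=Z(\bar R,R)^2$.

Apply Lemma 4.2 separately to the odd and the even blocks, in time order, and multiply by $1\{\nu_I\le\bar R\}$. Each linear term takes the form $\langle\xi_B,S_B\rangle$. Here $\|\xi_B\|\le C\sqrt{\bar R}$ by (4.3), and $\xi_B$ depends only on observations at least $R$ steps before $B$.

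We have $ES_B=0$ and $\|S_B\|\le C(\sqrt R+\sqrt{\nu_B})$. By (4.1) and (4.2), the expectations of the linear terms sum to at most

$$\frac{Cn}R\sqrt{\bar R}\Big(\alpha_R\sqrt R+\frac{R\sqrt{\alpha_R}}{\sqrt N}\Big)=C\Delta,\qquad \Delta:=\sqrt{\bar R/R}\,\big(n\alpha_R+\sigma\sqrt{R\alpha_R}\big).$$

Use (4.5) with $\lambda=\bar R$, and note that $\{\nu_I\le\bar R\}\subset\Omega_M$. This gives

$$\Phi(\bar R,\bar R)\le6\Phi(\bar R,R)+C\Delta+C_M\sigma.$$

The same argument applies to the blocks of $I$, taken in reverse time order, with the indicator $1\{\nu_J\le\bar R\}$. Combining the two bounds,

$$\Phi(\bar R,\bar R)\le36\Phi(R,R)+C\Delta+C_M\sigma. \tag{4.7}$$

*Step 4: choice of scales.* Put $R_0=T$ and $R_{j+1}=\min(n_0,\Lambda_jR_j)$, where $\Lambda_j$ is the largest power of two not exceeding $\Lambda(R_j/T)^{\beta_0}$. Then

$$\sqrt{\Lambda_j}\,n\alpha_{R_j}\le\sqrt\Lambda\,n\alpha_T\le C\sqrt\Lambda\,n^{1-\gamma},\qquad \Lambda_jR_j\alpha_{R_j}\le A\Lambda T^{-\beta_0}\le C.$$

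So $\Delta\le C(\sigma+\sqrt\Lambda\,n^{1-\gamma})$ at each step.

Also $\Lambda_j^2\ge\Lambda(R_j/T)^{\beta_0}$. Hence $\ln(R_j/T)\ge\frac12(1+\beta_0/2)^{j-1}\ln\Lambda$ for $j\ge1$, until $n_0$ is reached. This takes at most $C+C\ln(\ln n/\ln\Lambda)$ steps. Iterating (4.7) from (4.6) completes the proof. □

We now construct the least favourable laws. Until the end of Lemma 4.7, assume $r\le r_*$, so that $\gamma<1$ and $\beta<2$. Let $c_0\in(0,1]$ be small and $c_1$ be large, both to be chosen below. Put

$$\ell=\ln n,\qquad \frac1h=\big\lceil(n^{1+\gamma}\ell^{c_1})^{1/(2r+d)}\big\rceil,\qquad p=\frac1N=h^d,\qquad\delta=c_0h^r,$$

$$T=n^{\gamma/\beta},\qquad\kappa=n/T,\qquad\varrho=np\delta^2\le n^{-\gamma}\ell^{-c_1}.$$

From $r\le r_*$ we get $n^{4/3}\le n^{2\gamma}\le N\le n^2$. Also $3\gamma\ge1+\beta$, since $\beta>1$. Therefore

$$\varrho\le T^{-\beta}\ell^{-c_1},\qquad \kappa\varrho^2+np\varrho\le2n^{-\beta}\ell^{-c_1},\qquad\kappa\varrho\le n^{-\beta^2/(1+2\beta)}. \tag{4.8}$$

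We write $a\lesssim a'$ if $a\le C\ell^Ca'$ with $C$ independent of $c_1$.

Let $\mu$ be the law of independent variables $x_i\in\{0,1,-1\}$ that take each of the values $\pm1$ with probability $p/2$. We call $i$ a *hit* if $x_i\ne0$. Put $\chi_i=x_i^2-p$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$. For finite $S\subset\mathbb Z$, define

$$D_S=\Big\{\frac12\sum_{\omega=\pm1}\prod_{i\in S}(1+\omega\delta x_i)\Big\}\Big\{1-2\delta^2\sum_{\{i,j\}\subset S}\chi_i\chi_j\Big\}, \tag{4.9}$$

where the last sum is over two-element subsets. The first factor gives the hits a common random bias in sign. The second makes hits repel each other slightly.

With $\chi_i^\omega=(1+\omega\delta x_i)\chi_i$, expansion gives $D_S=1+\sum_{S'\subset S,|S'|\ge2}H_{S'}$, where

$$H_S=\frac12\sum_{\omega=\pm1}(\omega\delta)^{|S|}\Big\{\prod_{i\in S}x_i-2\sum_{\{i,j\}\subset S}\chi_i^\omega\chi_j^\omega\prod_{k\in S\setminus\{i,j\}}x_k\Big\}.$$

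Each $H_S$ is invariant under $x\mapsto-x$ and has mean zero in each of its variables. The $H_S$ are therefore orthogonal. Moreover,

$$\|H_S\|_1\le C|S|^2(\delta p)^{|S|},\qquad\|H_S\|_2^2\le C|S|^4(\delta^2p)^{|S|}. \tag{4.10}$$

Between each two consecutive integers, place a long cut with probability $1/(n\ell)$ and a short cut with probability $1/T$, all independently. Long cuts divide $\mathbb Z$ into *epochs*. Cuts of either kind divide it into *blocks*.

Let $q=\kappa^{-2}\ell^{-9}$. To each pair $e$ of distinct blocks in the same epoch, attach independently

$$\zeta_e=\begin{cases}1&\text{with probability }1-q,\\ 1-1/q&\text{with probability }q.\end{cases}$$

Then $E\zeta_e=0$, $E|\zeta_e|\le2$ and $E\zeta_e^2\le1/q$. For a block paired with itself, put $\zeta_e=1$.

For a subset $S$ of an epoch $\mathcal E$, let $e(S)$ be the pair of blocks containing $\min S$ and $\max S$. On $\mathcal E$, define

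$$H_e=\sum_{S:\,|S|\ge2,\ e(S)=e}H_S,\qquad D_\zeta=1+\sum_e\zeta_eH_e.$$

Call an epoch *regular* if it has length at most $n\ell^3$ and consists of at most $\kappa\ell^4$ blocks, each of length at most $T\ell^2$. Call it *good* if, in addition, at most $\ell$ of its $\zeta_e$ differ from 1. In a regular epoch, the probability that at least $j$ of them differ from 1 is at most $\ell^{-j}$. Together with geometric and binomial tail bounds, this shows that the epoch containing a given time fails to be good with probability smaller than any power of $1/n$.

**Lemma 4.5** *In a regular epoch, for every $e$,*

$$\|H_e\|_2\lesssim\varrho/\kappa,\qquad\sum_{e(S)=e}\|H_S\|_1\lesssim np\varrho/\kappa^2. \tag{4.11}$$

*In a good epoch,*

$$\|D_\zeta-1\|_2\lesssim\kappa\varrho,\qquad\int(\tfrac12-D_\zeta)_+\,d\mu\le Cn^{-10}. \tag{4.12}$$

*Proof* At most $(T\ell^2)^2(n\ell^3)^{s-2}$ sets of size $s$ have $e(S)=e$, and $n\ell^3p\le n^{-1/4}$. So (4.10) gives (4.11). In a good epoch $\sum\zeta_e^2\lesssim\kappa^4$, which gives the first bound in (4.12).

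Consider a configuration with at most 80 hits in $\mathcal E$. For $S\subset\mathcal E$,

$$D_S=1+\delta^2\sum_{\{i,j\}\subset S}(x_ix_j-2\chi_i\chi_j)+O(\delta^4)=1+O(\delta^2).$$

Let $e$ consist of distinct blocks $B,B'$, and let $O$ be the set of times between them. By inclusion and exclusion,

$$H_e=D_{B\cup O\cup B'}-D_{O\cup B'}-D_{B\cup O}+D_O.$$

If $B$ and $B'$ contain $k\ge1$ and $k'\ge1$ hits, then

$$H_e\le\delta^2\{kk'-2(k-|B|p)(k'-|B'|p)\}+O(\delta^4)<0.$$

Suppose instead that $B$ has no hit. Adding $B$ to a set disjoint from it leaves the first factor in (4.9) unchanged, and changes the second by $O(\delta^2|B|p)$. Hence $|H_e|\lesssim\delta^2Tp=\varrho/\kappa$. The same holds if $B'$ has no hit.

In all cases $(H_e)_+\lesssim\varrho/\kappa$. By (4.8), on such configurations,

$$D_\zeta=D_{\mathcal E}-q^{-1}\sum_{e:\,\zeta_e\ne1}H_e\ge1-o(1).$$

The other configurations have $\mu$-probability at most $(n\ell^3p)^{80}\le n^{-20}$. The Cauchy-Schwarz inequality now gives the second bound in (4.12). □

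For a function $D$ with $\int D\,d\mu=1$, let $D^\sharp$ be the probability density proportional to $\max(|D|,1/2)$. Then

$$\|D^\sharp-D\|_1\le4\int(\tfrac12-D)_+\,d\mu. \tag{4.13}$$

We define an array $(x_{i,c})$, indexed by times $i$ and cells $c$. Given the cuts and $\zeta$, let the strings $(x_{i,c})_{i\in\mathcal E}$ be independent over epochs $\mathcal E$ and cells $c$. Each has $\mu$-density $D_\zeta^\sharp$ if $\mathcal E$ is good, and density 1 otherwise. The array is stationary in $i$. Its law is invariant under permutations of the cells and under $x\mapsto-x$.

The next proof refines the tensorization argument for maximal correlation (Witsenhausen [20]) by averaging over $\zeta$ before taking norms.

**Lemma 4.6** *Let $c_1$ be large enough. For all $k\ge1$, and all $[0,1]$-valued functions $F^-$ of $(x_{i,c})_{i\le0}$ and $F^+$ of $(x_{i,c})_{i\ge k}$,*

$$|\operatorname{Cov}(F^-,F^+)|\le Ak^{-\beta}.$$

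*Proof* Let $E^-$ and $E^+$ be the events that a long cut occurs in the first and in the second half of the gap between $0$ and $k$. The variables $F^-1_{E^-}$ and $F^+1_{E^+}$ are independent. So the covariance is at most $2\exp(-\lfloor k/2\rfloor/(n\ell))$ in absolute value. This suffices for $k>n\ell^3$. For smaller $k$, in view of (4.8), it suffices to prove

$$|\operatorname{Cov}(F^-,F^+)|\lesssim\varrho1\{k\le T\ell^2\}+np\varrho+\kappa\varrho^2+n^{-8}. \tag{4.14}$$

*Step 1: the law in one cell.* Condition on the cuts and $\zeta$. Let $\mathcal E^-$ be the times $i\le0$ in the epoch of $0$, and let $\mathcal E^+$ be the times $i\ge k$ in the epoch of $k$. Let $g$ be the indicator that these epochs are good. Integrate all other epochs out of $F^\pm$, keeping the same notation. Put

$$H^\pm=\sum_{S\subset\mathcal E^\pm,\ |S|\ge2}\zeta_{e(S)}H_S,\qquad u^\pm=(1+H^\pm)^\sharp.$$

If $g=1$, then (4.12), (4.13) and Jensen's inequality give $\|u^\pm-1-H^\pm\|_1\le Cn^{-10}$ and $u^\pm\ge\frac23\max(|1+H^\pm|,\frac12)$. In particular,

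$$u^\pm\ge1/3,\qquad|H^\pm|\le5u^\pm. \tag{4.15}$$

If $0$ and $k$ lie in different epochs, put $G=0$. Otherwise put

$$G=\sum_S\zeta_{e(S)}H_S-H^-H^+,$$

where $S$ runs over the subsets of $\mathcal E^-\cup\mathcal E^+$ that meet both parts. The integral of $G$ over the variables of either part is zero. If $g=1$, the density of one cell on $\mathcal E^-\cup\mathcal E^+$ is within $Cn^{-10}$ of $u^-u^++G$ in $L^1$. The $N$-fold products are then within $Cn^{-8}$.

*Step 2: expansion over the cells.* Let $F^\pm=\sum_{\mathcal S}F^\pm_{\mathcal S}$ be the orthogonal decomposition of Efron and Stein [21] under $(u^\pm\mu)^{\otimes N}$. It is indexed by sets $\mathcal S$ of cells. The component $F^\pm_{\mathcal S}$ depends only on the cells in $\mathcal S$ and has mean zero in each of them. Expanding the product, we get, for $g=1$,

$$E(F^-F^+\mid\text{cuts},\zeta)=F^-_\emptyset F^+_\emptyset+\sum_{\mathcal S\ne\emptyset}\int F^-_{\mathcal S}F^+_{\mathcal S}\,G^{\otimes\mathcal S}\,d\mu^{\otimes\mathcal S}+O(n^{-8}).$$

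Given the cuts, $F^-_\emptyset$ and $F^+_\emptyset$ depend on disjoint families of the random $\zeta_e$. This is true even when one block meets both sides, since its own coefficient is the constant 1. After averaging over $\zeta$, they depend only on the cuts before $0$ and after $k$, respectively. Hence $E(F^-_\emptyset F^+_\emptyset)=EF^-_\emptyset\,EF^+_\emptyset$. Also $EF^\pm_\emptyset=EF^\pm+O(n^{-8})$.

Call $e$ *free* if one of its blocks meets $\mathcal E^-$ but not $\mathcal E^+$, and the other meets $\mathcal E^+$ but not $\mathcal E^-$. Let $\mathcal Z$ be generated by the cuts and by all $\zeta_e$ that are not free. Then $u^\pm$ and $F^\pm_{\mathcal S}$ are $\mathcal Z$-measurable.

Put $\|G\|_*^2=\int G^2/(u^-u^+)\,d\mu$, and use the product weights for functions of several cells. The $L^2$ norms of the components satisfy $\sum_{\mathcal S}\|F^-_{\mathcal S}\|\,\|F^+_{\mathcal S}\|\le1$. By the Cauchy-Schwarz inequality,

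$$|\operatorname{Cov}(F^-,F^+)|\le E\max_{1\le s\le N}\big\|E(gG^{\otimes s}\mid\mathcal Z)\big\|_*+Cn^{-8}. \tag{4.16}$$

We need only consider the $\mathcal Z$-measurable event that $0$ and $k$ lie in one regular epoch and (4.15) holds, since otherwise $gG=0$. On this event $\|\cdot\|_*\le3^s\|\cdot\|_2$ for functions of $s$ cells.

*Step 3: the terms that are not free.* Write $G=G_0+G_1$, where $G_1=\sum_{e\text{ free}}\zeta_eH_e'$ collects the terms of the sum defining $G$ with $e(S)$ free. Each $H_e'$ is a subsum of $H_e$, so $\|H_e'\|_2\le\|H_e\|_2$.

If $g=1$, then (4.8) and (4.12) give $\|G_0\|_2,\|G_1\|_2\le1/12$. Thus $\|G\|_*,\|G_1\|_*\le1/2$, and

$$\|G^{\otimes s}-G_1^{\otimes s}\|_*\le s2^{1-s}\|G_0\|_*\le\|G_0\|_*.$$

By (4.15), $\|H^-H^+\|_*\le5(\|H^-\|_1\|H^+\|_1)^{1/2}$. By (4.11), the expectation of this bound is $\lesssim np\varrho$.

The remaining terms of $G_0$ involve a block that meets both $\mathcal E^-$ and $\mathcal E^+$. There is at most one such block, and there is none if $k>T\ell^2$. It belongs to at most $\kappa\ell^4$ pairs. So (4.11) and $E|\zeta_e|\le2$ give

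$$E(g\|G_0\|_*)\lesssim np\varrho+\varrho1\{k\le T\ell^2\}. \tag{4.17}$$

*Step 4: the free terms.* Since $E(G_1|\mathcal Z)=0$, we have $E(gG_1|\mathcal Z)=-E((1-g)G_1|\mathcal Z)$. In a regular epoch $\|G_1\|_2\le n^C$. So the term $s=1$ contributes at most $3n^CP(g=0)=O(n^{-8})$.

For $s\ge2$, let $(\tilde g,\tilde G_1)$ be a conditionally independent copy of $(g,G_1)$ given $\mathcal Z$. With inner products in $L^2(\mu)$,

$$\big\|E(gG_1^{\otimes s}|\mathcal Z)\big\|_*^2\le9^sE\big(g\tilde g\langle G_1,\tilde G_1\rangle^s\mid\mathcal Z\big)\le81E\big(\langle G_1,\tilde G_1\rangle^2\mid\mathcal Z\big).$$

By orthogonality, $\langle G_1,\tilde G_1\rangle=\sum_{e\text{ free}}\zeta_e\tilde\zeta_e\|H_e'\|_2^2$. The summands are conditionally independent with mean zero. The last expectation is therefore at most

$$q^{-2}\sum_e\|H_e'\|_2^4\lesssim\kappa^6(\varrho/\kappa)^4=(\kappa\varrho^2)^2.$$

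Together with (4.16) and (4.17), this proves (4.14). □

Fix a nonzero smooth function $\phi$ with $0\le\phi\le1$ and compact support in $(0,1)^d$. Let $\phi_c$ be its rescaling to the cell $c$. Choose $c_0$ so small that $c_0h^r\sum_c\omega_c\phi_c$ satisfies Assumption 2.3 for all $h$ and all signs $\omega_c$.

**Lemma 4.7** *There are laws $P_0$ and $P_\omega$, $\omega\in\{-1,1\}^N$, in $\mathcal P$ such that $m=0$ under $P_0$ and $Q\ge\delta^2/C$ under each $P_\omega$. On the observations $1,\dots,n$, the total variation distance between $P_0$ and $2^{-N}\sum_\omega P_\omega$ tends to zero.*

*Proof* Fix $0<\eta<\underline f/2$ with $(2\eta+\bar f/(1-\eta))^2\le B_1$. Given the array, generate the observations independently over time, as follows.

If some cell has a hit at time $i$, declare $i$ *active* with probability $\eta$. All other times are inactive. The unconditional probability $\pi$ of being active does not depend on $i$, and it tends to $\eta(1-e^{-1})$.

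- At an active time, choose uniformly a cell $c$ with $x_{i,c}\ne0$, and draw $X_i$ uniformly from it. Draw $Y_i\in\{-1,1\}$ with conditional mean $x_{i,c}\phi_c(X_i)f(X_i)/\bar f$.
- At an inactive time, draw $X_i$ from the density $(f-\pi)/(1-\pi)$, and let $Y_i$ be a fair sign.

This defines $P_0$. To define $P_\omega$, first replace each nonzero $x_{i,c}$ by an independent sign with mean $\delta\omega_c$, and then proceed in the same way.

All these laws are strictly stationary. They satisfy (2.1) by Lemma 4.6, applied to conditional probabilities given the array. Since the cells are exchangeable, $X_i$ has density $f$. By symmetry in sign, $m=0$ under $P_0$. Under $P_\omega$,

$$m=\frac{\pi\delta}{\bar f}\sum_c\omega_c\phi_c,$$

so Assumption 2.3 holds and $Q\ge\delta^2/C$.

We next check the pairwise densities. By (4.12) and (4.13), each hit has conditional probability at most $2p$ given the cuts and $\zeta$. For $i\ne j$ in one good epoch, (4.10) shows that hits at both times in a given cell have conditional probability at most $p^2(2+C\delta^2|\zeta_{e(\{i,j\})}|)$. In all other cases two hits are conditionally independent. Hence $Ex_{i,c}^2x_{j,c'}^2\le4p^2$ for $i\ne j$.

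Given the array, the density of $X_i$ on the cell $c$ is at most $\eta Nx_{i,c}^2+\bar f/(1-\eta)$. So every pairwise density is at most $(2\eta+\bar f/(1-\eta))^2\le B_1$.

Finally, with probability $1-O(1/\ell)$, the times $1,\dots,n$ lie in one regular epoch $\mathcal E$ in which all $\zeta_e$ equal 1. The strings of the cells on $\mathcal E$ are then independent with density $D_{\mathcal E}^\sharp$. Averaging over $\omega$ amounts to applying the following Markov kernel to each string independently: keep the hits, draw a fair sign $\omega_c$, and redraw the signs of the hits with mean $\delta\omega_c$.

By (4.9), this kernel leaves the signed measure $D_{\mathcal E}\mu$ unchanged. It therefore moves $D_{\mathcal E}^\sharp\mu$ by at most $Cn^{-10}$. The total variation distance in the lemma is thus $O(1/\ell+Nn^{-10})$. □

*Proof of Theorem 2.1* Let $m_h=N\langle\Psi,v\rangle$ be the projection of $m$. Then

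$$\widehat Q_n-Q=-\int(m-m_h)^2+\frac N{n_0}\langle v,S_I+S_J\rangle+\frac N{n_0^2}\langle S_I,S_J\rangle. \tag{4.18}$$

The first term is $O(h^{2r})$, by Taylor's formula on each cell. The second is a sum of two centered averages of the bounded variables $Y_im_h(X_i)/f(X_i)$. Its variance is $O(1/n)$ by Lemma 4.1, since $\beta>1$.

For the third term, (4.2) gives $P(\Omega_M^c)\le C/M$. Apply Markov's inequality and Lemma 4.4. The choice $\Lambda=n^{\min(\varepsilon,\beta_0/2)}$ gives (2.3), and $\Lambda=2$ gives the version with logarithms. □

*Proof of Theorem 2.2* We first apply Theorem 2.1 with $N\asymp n^\theta$.

- If $r\ge d/4$, then $\theta=1$. For small $\varepsilon$, all terms of (2.3) are $O(n^{-1/2})$.
- If $r_*<r<d/4$, then $\theta=2d/(4r+d)<2\gamma$. For small $\varepsilon$, the last term is dominated by the third, and the error is $O_P(n^{-4r/(4r+d)})$.
- If $r\le r_*$, then $\theta=(1+\gamma)d/(2r+d)\ge2\gamma$. The version with logarithms gives $O_P(n^{-\tau}(\ln n)^C)$.

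For the lower bounds we use the standard reduction to testing. Suppose that $Q$ differs by at least $2t$ between one law and every law in a mixture, and that the total variation distance between that law and the mixture is at most $1/2$. Then every estimator has error at least $t$ with probability at least $1/4$ under one of these laws.

In case (ii), Lemma 4.7 gives the lower bound $\delta^2\ge n^{-\tau}(\ln n)^{-C}$.

In case (i) we use the classical constructions [7, 10], with independent observations and $Y_i\in\{-1,1\}$. For a small constant $c$, the functions $m=c$ and $m=c(1+n^{-1/2})$ give the lower bound $n^{-1/2}$.

Next take $1/h=\lceil n^{2/(4r+d)}\rceil$ and $m_\omega=c_0h^r\sum_c\omega_c\phi_c$. Let $\omega,\omega'$ be independent uniform sign vectors. One plus the $\chi^2$ divergence of the uniform mixture from the law with $m=0$ equals

$$E\Big(1+\int m_\omega m_{\omega'}f\Big)^n\le\prod_c\cosh\Big(nc_0^2h^{2r}\int\phi_c^2f\Big)\le\exp(Cc_0^4n^2h^{4r+d}).$$

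This is at most 2 for small $c_0$, so the total variation distance is at most $1/2$. Since $\int m_\omega^2\asymp h^{2r}$, we get the lower bound $n^{-4r/(4r+d)}$. Both constructions are valid for all $r>0$. □

*Proof of Corollary 2.1* By (2.2), $r_*\le0$ if and only if $\beta\ge(1+\sqrt5)/2$. In that case Theorem 2.2(i) applies to every $r>0$. Otherwise, for $0<r<r_*$, we have $\tau<4r/(4r+d)<1/2$. The lower bound in Theorem 2.2(ii) then excludes the rate for independent data. □

*Proof of Corollary 2.2* If $t_n/\bar\epsilon_n\to\infty$, reject $m=0$ when $\widehat Q_n>t_n/2$. For the converse, when $r\le d/4$ the proof of Theorem 2.2 provides a law with $m=0$ and a mixture of laws with $Q\ge\underline\epsilon_n/C$, at total variation distance at most $1/2$. So the two maximal error probabilities of any test sum to at least $1/2$. □

*Proof of Theorem 2.3* The law of $(S_I,S_J)$ is within $b_{n_0}$ of the product of its marginals in total variation. Under that product, Lemma 4.3 gives

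$$E\langle S_I,S_J\rangle^2=\|ES_IS_I^\top\|_F^2\le Cn^2/N.$$

Hence the last term of (4.18) is $O_P(\sqrt N/n)$, uniformly over the class. The choice $1/h=\lceil n^{\max\{1/d,\,2/(4r+d)\}}\rceil$ gives the upper bound. The lower bounds in case (i) of Theorem 2.2 use only independent observations, so they apply here for every $r>0$. □

## References

1. Li, X, Yang, W, Hu, S: Uniform convergence of estimator for nonparametric regression with dependent data. J. Inequal. Appl. **2016**, 142 (2016)
2. Shen, J, Xie, Y: Strong consistency of the internal estimator of nonparametric regression with dependent data. Stat. Probab. Lett. **83**, 1915-1925 (2013)
3. Mack, YP, Müller, HG: Derivative estimation in nonparametric regression with random predictor variable. Sankhya, Ser. A **51**, 59-72 (1989)
4. Jones, MC, Davies, SJ, Park, BU: Versions of kernel-type regression estimators. J. Am. Stat. Assoc. **89**, 825-832 (1994)
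5. Hansen, BE: Uniform convergence rates for kernel estimation with dependent data. Econom. Theory **24**, 726-748 (2008)
6. Bickel, PJ, Ritov, Y: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhya, Ser. A **50**, 381-393 (1988)
7. Birgé, L, Massart, P: Estimation of integral functionals of a density. Ann. Stat. **23**, 11-29 (1995)
8. Laurent, B: Efficient estimation of integral functionals of a density. Ann. Stat. **24**, 659-681 (1996)
9. Huang, LS, Fan, J: Nonparametric estimation of quadratic regression functionals. Bernoulli **5**, 927-949 (1999)
10. Ingster, YI, Suslina, IA: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York (2003)
11. Källberg, D, Leonenko, N, Seleznjev, O: Statistical estimation of quadratic Rényi entropy for a stationary m-dependent sequence. J. Nonparametr. Stat. **26**, 385-411 (2014)
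12. Yoshihara, K: Limiting behavior of U-statistics for stationary, absolutely regular processes. Z. Wahrscheinlichkeitstheor. Verw. Geb. **35**, 237-252 (1976)
13. Fan, Y, Li, Q: Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing. J. Nonparametr. Stat. **10**, 245-271 (1999)
14. Dehling, H: A note on a theorem of Berkes and Philipp. Z. Wahrscheinlichkeitstheor. Verw. Geb. **62**, 39-42 (1983)
15. Dehling, H, Wendler, M: Central limit theorem and the bootstrap for U-statistics of strongly mixing data. J. Multivar. Anal. **101**, 126-137 (2010)
16. Rio, E: Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin (2017)
17. Lovas, A, Tukora, M: Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974 (2026)
18. Dehling, H, Philipp, W: Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. **10**, 689-701 (1982)
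19. Rakhlin, A, Sridharan, K: On equivalence of martingale tail bounds and deterministic regret inequalities. Proc. Mach. Learn. Res. **65**, 1704-1722 (2017)
20. Witsenhausen, HS: On sequences of pairs of dependent random variables. SIAM J. Appl. Math. **28**, 100-113 (1975)
21. Efron, B, Stein, C: The jackknife estimate of variance. Ann. Stat. **9**, 586-596 (1981)
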